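# Efficient federated estimation of the average treatment effect under outcome shifts of unknown form

Claude

*Autonomous unpublished manuscript*

## Abstract

Data from other sites can sharpen the estimate of a treatment effect in a target population. When outcome distributions differ between sites, the efficiency theory of Li and Duan (2024) requires each density ratio to be known up to finitely many parameters. We remove this requirement. The log density ratios may depart from a working model by unknown functions, and we index the departure by its rank $m$ across the $k$ sources. Rank zero is the model of Li and Duan, and rank $k$ imposes no restriction. For every $m$ we derive the canonical gradient in closed form and determine exactly when the sources lower the efficiency bound. They can do so even when each density ratio, taken alone, is unrestricted. A federated estimator with two rounds of communication learns the rank and the shape of the shifts and attains the bound, given conditional density estimates with error $o_p(n^{-1/4})$. For continuous outcomes and nondegenerate shifts this exponent is sharp: with slower preliminary estimates, the local minimax risk equals the target-only bound, even if the data are pooled.

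## 1 Introduction

Research networks often record the same treatment and outcome at many institutions, while the question of interest concerns just one of them. The other institutions may carry useful information. However, their outcomes can differ from those of the target even after adjustment for covariates, and their patient records usually cannot be moved.

Efficiency theory for this problem starts from a specified link between the sites. Li and Luedtke (2023) and Graham et al. (2024) assume that certain conditional distributions are shared. H. Li (2024) restricts the outcome means, and Xu et al. (2026) allow general conditional functionals, chosen in advance, to be shared. The federated methods of Han et al. (2025) and Cao and Yang (2025) downweight or discard sites at which the chosen link fails. Closest to our work, Li et al. (2025) let conditional distributions differ by a weight function of known parametric form. Li and Duan (2024, Theorem 1) give the canonical gradient of the target average treatment effect in that model and build the federated estimator ECO-ATE from it. Their guarantees require the weight function of every source to be correctly specified.

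Correct specification is hard to ensure. Suppose that hospitals differ in the intensity of follow-up, which is not recorded. Its effect on outcomes may vary with treatment and patient characteristics in a way that no analyst could write down, so that all the weight functions are wrong. Yet the errors have a common shape, which can be learned by comparing the sources with one another.

Low-rank heterogeneity of this kind has been considered before. Zhang and Chen (2021) estimate the basis of an unconditional density ratio model by principal components of estimated log ratios. They prove consistency of the basis and report efficiency gains in simulations, and our fitting step adapts their idea. Shi et al. (2026) use a low-rank model to predict function-valued estimates in a new study, and J. Li et al. (2026) derive efficiency bounds for finite low-rank matrices in a ranking problem. We know of no earlier efficiency bound for conditional density ratio models with an unknown basis.

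In this paper we derive that bound for every rank, with the theorem of Li and Duan as the case of rank zero. We characterize when borrowing helps, and give a federated estimator that attains the bound without being told the rank. We then show that the rate condition on this estimator cannot be relaxed without further assumptions.

## 2 Problem Setup

We observe $n$ independent copies of $(Z,S)\sim P^0$. Here $Z=(U,Y)$, where $U=(X,A)$ consists of Euclidean covariates and a binary treatment, and $Y$ is a real outcome. The site is $S\in\mathcal S=\{0\}\cup[k]$, with $[k]=\{1,\dots,k\}$ and $\rho_s=P^0(S=s)>0$. Site $0$ is the target, and $Q$ is its law of $Z$. The site laws are mutually absolutely continuous, and all laws considered are equivalent to $P^0$. We write $\|\cdot\|$ for the $L^2(Q)$ norm of a function and the operator norm of a matrix. The relation $g\simeq h$ means that $g-h$ is almost surely a function of $u$ alone.

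Let $p_s(y\mid u)$ be the outcome density at site $s$, and let $\lambda_s(u)$ be the density of $U$ at site $s$ relative to the target. With $L_s=\rho_s\lambda_sp_s/p_0$, we have $E_{P^0}[h(Z,S)]=\sum_sE_Q[L_s(Z)h(Z,s)]$. Define
$$\pi(u)=Q(A=a\mid x),\qquad \mu(u)=E_Q[Y\mid u],\qquad \tau(x)=\mu(x,1)-\mu(x,0).$$
Under consistency, positivity and unconfoundedness in the target, the average treatment effect is $\phi(P^0)=E_Q[\tau(X)]$. Its target-only gradient (Hahn, 1998) is
$$D^{\mathcal A}(z,s)=\frac{1(s=0)}{\rho_0}\{d(z)+\tau(x)-\phi(P^0)\},\qquad d(z)=\frac{2a-1}{\pi(u)}\{y-\mu(u)\},$$
whose variance we denote by $V_{\mathcal A}$.

Let $w_s(z;\beta)$, $\beta\in\mathcal B$, be working weight functions. The choice $w_s\equiv1$ is allowed. The model $\mathcal P_j$ consists of the laws for which, as functions of $y$,
$$p_s(y\mid u)\propto p_0(y\mid u)\,w_s(z;\beta)\exp\{\gamma_s^\top\xi(z)\},\qquad s\in[k],$$
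for some $\beta$, some $\gamma_s\in\mathbb R^j$, and some **unknown** measurable function $\xi$ with values in $\mathbb R^j$. The density $p_0$ and the law of $(U,S)$ are unrestricted.

Put $\theta_P=(\log(p_s/p_0))_{s\in[k]}$, $\theta=\theta_{P^0}$ and $\omega(z;\beta)=(\log w_s(z;\beta))_{s\in[k]}$. Then $P\in\mathcal P_j$ exactly when
$$(I-\Pi)\{\theta_P-\omega(\cdot\,;\beta)\}\simeq0 \tag{1}$$
for some $\beta$ and some orthogonal projection $\Pi$ of rank $j$ on $\mathbb R^k$.

These models are nested. The smallest, $\mathcal P_0$, is the model of Li and Duan, and $\mathcal P_k$ contains every law. We may therefore define the rank
$$m=\min\{j:P^0\in\mathcal P_j\}$$
without assuming any alignment. If the weight functions are wrong at only $j$ sources, then $m\le j$. If they are wrong at every source because one term with site-specific coefficients was omitted, then $m\le1$.

Fix a pair $(\beta^0,\Pi^0)$ satisfying (1) at $P^0$ with rank $m$. Choose an orthogonal matrix $(\Gamma,N)$ with $\Pi^0=\Gamma\Gamma^\top$, and set $\xi=\Gamma^\top\{\theta-\omega(\cdot\,;\beta^0)\}$. Then $\theta\simeq\omega(\cdot\,;\beta^0)+\Gamma\xi$. Write $\gamma_s^\top$ and $\nu_s^\top$ for the $s$th rows of $\Gamma$ and $N$. For the target, put $\gamma_0=0$ and $\nu_0=-\sum_{s\in[k]}\nu_s$.

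## 3 Federated learning algorithm

### 3.1 Overview

The estimator subtracts a correction from the target-only doubly robust estimator. The correction uses only contrasts between sites in which the unknown function $\xi$ cancels. The observations are split at random into three equal folds, used for training, reference and evaluation. The three cyclic assignments of these roles are run in parallel, as in cross-fitting (Chernozhukov et al., 2018). We describe one assignment.

### 3.2 Target site learns the rank and shape of the shifts

On the training fold, each site fits a conditional density $\tilde p_s$, for example by a sieve. Each source sends this fitted model, its sample size and summaries of $U$ to the target. The target forms the training frequencies $\hat\rho_s$, estimates $\hat\lambda_s$ and $\hat\pi$, the mean $\hat\mu$ of $\tilde p_0$, and $\tilde\theta=(\log(\tilde p_s/\tilde p_0))_{s\in[k]}$.

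Let $\hat Q_n$ draw $U$ from the target's reference fold and then draw $Y$ from $\tilde p_0(\cdot\mid U)$. Put $|g|_n^2=E_{\hat Q_n}|g-E_{\hat Q_n}[g\mid U]|^2$. The target computes
$$R_j=\min_{\beta\in\mathcal B,\ \operatorname{rank}\Pi=j}\big|(I-\Pi)\{\tilde\theta-\omega(\cdot\,;\beta)\}\big|_n,\qquad \hat m=\min\{j:R_j\le n^{-1/4}\}, \tag{2}$$
and a minimizer $(\hat\beta,\hat\Pi)$ for $j=\hat m$. We call the working model a *common-basis model* if $\omega(z;\beta)=\beta T(z)$, with $T$ a known, possibly empty, vector and $\beta$ an unrestricted matrix. In that case (2) is a linear regression followed by a $k\times k$ eigendecomposition.

From $\hat\Pi$ the target obtains $(\hat\Gamma,\hat N)$ and sets
$$\hat\xi=\hat\Gamma^\top\{\tilde\theta-\omega(\cdot\,;\hat\beta)\},\qquad \hat\vartheta=\omega(\cdot\,;\hat\beta)+\hat\Gamma\hat\xi,\qquad \hat p_0=\tilde p_0,\qquad \hat p_s\propto\tilde p_0e^{\hat\vartheta_s}.$$

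### 3.3 Target site broadcasts the correction

We first define the population correction. Let $\dot\omega$ be the Jacobian of $\omega$ in $\beta$ at $\beta^0$, and put
$$K=\Big(\sum_{s\in\mathcal S}\frac{\nu_s\nu_s^\top}{L_s}\Big)^{-1},\qquad J=\big(N^\top\dot\omega,\ \xi_1I_{k-m},\dots,\xi_mI_{k-m}\big),\qquad \bar d=\frac{\nu_0d}{\rho_0}.$$
Define the weighted centering $\mathcal Cg=g-E_Q[K\mid U]^{-1}E_Q[Kg\mid U]$. With a minus sign denoting a generalized inverse, let
$$\begin{gathered}
b^*=E_Q[(\mathcal CJ)^\top K\,\mathcal CJ]^-\,E_Q[(\mathcal CJ)^\top K\bar d],\\
f=K\,\mathcal C(\bar d-Jb^*),\qquad v(z,s)=\frac{\nu_s^\top f(z)}{L_s(z)}.
\end{gathered}\tag{3}$$
When $m=k$ we set $v=0$.

The target evaluates (3) at its estimates, with $\hat L_s=\hat\rho_s\hat\lambda_s\hat p_s/\hat p_0$. Conditional expectations are taken under $\tilde p_0$ and unconditional ones under $\hat Q_n$. It broadcasts the fitted models and coefficients that determine the resulting function $\hat v$.

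### 3.4 Site-specific evaluation and fusion

Let $\mathbb P_n$ and $\mathbb P_{n,0}$ denote means over the evaluation fold and over its target observations.

> **Algorithm 1.**
> 1. Each source sends its training summaries to the target.
> 2. The target solves (2), constructs $\hat v$ from (3), and broadcasts it.
> 3. Each source returns the size of its evaluation fold and the sums of $\hat v$ and $\hat v^2$ over that fold.
> 4. The target computes $\mathbb P_{n,0}(\hat d+\hat\tau)-\mathbb P_n\hat v$. The estimator $\hat\phi$ is the average of this quantity over the three assignments. The variance estimator $\hat V$ is the corresponding average of $\mathbb P_n(\hat D^{\mathcal A}-\hat v)^2$.

## 4 Theoretical guarantees

Conditions S1–S4 are stated in Appendix B. Condition S1 concerns only overlap, moments and smoothness in $\beta$. It places no smoothness on $\xi$.

**Theorem 1.** *Under Condition S1, the canonical gradient of $\phi$ relative to $\mathcal P_m$ at $P^0$ is $D^{\rm eff}=D^{\mathcal A}-v$. The efficiency bound is*
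$$V_m=V_{\mathcal A}-\min_{\alpha(\cdot),\,b}E_Q\big[\{\bar d-\alpha(U)-Jb\}^\top K\{\bar d-\alpha(U)-Jb\}\big].$$

For $m=0$ this is the canonical gradient studied by Li and Duan, since the model and parameter are the same. Submodels are understood to pass through the chosen pair $(\beta^0,\Pi^0)$. Under Condition S2 the result does not depend on that choice.

The next result says when the gain is positive.

**Theorem 2.** *Under Condition S1, $V_m=V_{\mathcal A}$ if and only if $\nu_0d\simeq Jb$ for some $b$. In particular:*

*(i) Let $m=0$, and let each source have its own parameter $\beta_s$. There is no gain if and only if, for every $s\in[k]$, $d\simeq b_s^\top\dot w_s/w_s$ for some $b_s$, where $\dot w_s=\partial w_s/\partial\beta_s$ and both functions are evaluated at $\beta^0$.*

*(ii) For a common-basis model, let $d^\perp$ be the $L^2(Q)$ residual of $d$ after projection on the functions of $u$ and the components of $T$ and $\xi$. There is a gain if and only if $d^\perp\neq0$ and some $c\in\mathbb R^k$ satisfies $\sum_sc_s=1$ and $\sum_sc_s\gamma_s=0$. For any such $c$,*
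$$V_{\mathcal A}-V_m\ge\frac{\|d^\perp\|^2}{\rho_0(1+\zeta)},\qquad \zeta=\operatorname*{ess\,sup}_z\sum_{s\in[k]}\frac{c_s^2\rho_0}{L_s(z)}.$$

Part (i) shows that a correct parametric model need not help. If the target has a constant propensity score and every exponential tilt includes the terms $y$ and $ay$, the gain is zero. The condition on $c$ in (ii) places the target in the affine hull of the sources, much as in synthetic control methods (Abadie et al., 2010). It holds for generic $\gamma_s$ whenever $k>m$.

**Theorem 3.** *Under Conditions S2 and S3, $\hat m=m$ with probability tending to one, and*
$$\hat\phi-\phi(P^0)=\frac1n\sum_{i=1}^nD^{\rm eff}(Z_i,S_i)+o_p(n^{-1/2}),\qquad \hat V\to_pV_m .$$
*Thus $\hat\phi$ is asymptotically normal, and it is regular and efficient relative to $\mathcal P_m$.*

**Remark 1 (Protection against misspecified weights).** For a common-basis model, Condition S2 restricts the shifts only through boundedness. Wald intervals are then asymptotically valid whatever the shifts are, with variance at most $V_{\mathcal A}$.

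An analyst with site-specific weight functions can use them when $R_0\le n^{-1/4}$ and switch to a common-basis model otherwise. As shown in Appendix B, this estimator attains the bound of Li and Duan when their model holds. When their model fails, it attains the bound $V_m$ of the common-basis model.

**Remark 2 (Scope).** Adaptation to $m$ is pointwise in $P^0$. This cannot be avoided, because $D^{\mathcal A}$ is the only gradient in $\mathcal P_k$, so no estimator with smaller asymptotic variance is regular there. Theorem 3 also assumes bounded outcomes and uses conditional density estimates, whereas ECO-ATE uses finitely many regressions.

Condition S3 asks for density errors of order $o_p(n^{-1/4})$. To examine this requirement we use the structure-agnostic formulation of Balakrishnan et al. (2023), in which $P^0$ plays the role of a preliminary estimate of known accuracy.

Let $\mathcal N_n$ contain the laws $P\in\mathcal P_m$ whose log outcome densities are uniformly within $\varepsilon_n$ of those of $P^0$, and whose log density of $(U,S)$ is uniformly within $\kappa_n$. Define
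$$\mathcal R_n=\inf_{\tilde\phi}\sup_{P\in\mathcal N_n}nE_P\{\tilde\phi-\phi(P)\}^2,$$
where $\tilde\phi$ may use $P^0$ and all individual records.

**Theorem 4.** *Assume Condition S2. Let $\kappa_n\le\varepsilon_n\to0$, $n^{1/2}\kappa_n\to\infty$ and $n^{1/2}\varepsilon_n\kappa_n\to0$.*

*(i) If $n^{1/4}\varepsilon_n\to0$, then $\mathcal R_n\to V_m$.*

*(ii) If $n^{1/4}\varepsilon_n\to\infty$ and Condition S4 holds, then $\mathcal R_n\to V_{\mathcal A}$.*

A suitable $\kappa_n$ exists whenever $n^{-1/2}\ll\varepsilon_n\ll1$, for instance $\min\{\varepsilon_n,(n\varepsilon_n)^{-1/2}\}$. Beyond the threshold, root-$n$ estimation remains possible, but the entire benefit of the sources is lost.

## 5 Illustration

We give an analytic example. Take $w_s\equiv1$, an even number $k$ of sources, equal site sizes, and a common law of $U$ with $X$ nonatomic and $\pi$ bounded below. In the target, let $Y$ be uniform on $[0,1]$ and independent of $U$. Let the source densities be proportional to $\exp\{j\xi(z)\}$ for $j=\pm1,\dots,\pm k/2$. Here $\xi$ is unknown and bounded, continuous and nonconstant in $y$ for each $u$, and small enough that all these densities are at least $1/2$.

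With any single source we would have $m=k=1$ and no gain. With all sources, $m=1$, and Theorem 2(ii) applies with $c_s=1/k$ and $\zeta\le2/k$. If $r$ is the correlation under $Q$ between $d$ and $\xi-E_Q[\xi\mid U]$, then
$$1-\frac{V_1}{V_{\mathcal A}}\ge(1-r^2)\frac{k}{k+2}.$$
For six sources and $r=1/2$, the variance falls by at least 56%. Condition S4 also holds, since distinct exponentials are linearly independent on an interval. The two limits in Theorem 4 therefore differ whenever $|r|<1$.

## Appendix

### A Proofs of Theorems 1 and 2

Like Li and Duan, we project $D^{\mathcal A}$ on the tangent space. We do so through its orthogonal complement, as is customary for odds ratio models (Chen, 2007; Tchetgen Tchetgen et al., 2010).

A regular submodel is a path $P_t\in\mathcal P_m$ through $P^0$ with three properties. It is differentiable in quadratic mean. Its parameters $(\beta_t,\Pi_t)$ in (1) are differentiable at $t=0$, with value $(\beta^0,\Pi^0)$. The bounds on $\pi$ and $E_Q[Y^2\mid U]$ in Condition S1 hold uniformly along it. If its score is $g$, then $d\phi(P_t)/dt|_{t=0}=E_{P^0}[D^{\mathcal A}g]$ (Hahn, 1998). Let $\mathcal T\subset L^2_0(P^0)$ be the closed span of these scores.

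**Proof of Theorem 1.**

*Step 1: an isometry.* Let $\mathbb H$ be the Hilbert space of $\mathbb R^{k-m}$-valued functions of $z$ with inner product $\langle e,e'\rangle=E_Q[e^\top Ke']$. The matrix $K$ is positive definite. It is bounded because $N^\top N=I$ and the $L_s$ are bounded above. Hence $\bar d$ and the columns of $J$ belong to $\mathbb H$. Define
$$\Phi g(z)=\sum_{s\in\mathcal S}\nu_sg(z,s)=N^\top\big(g(z,s)-g(z,0)\big)_{s\in[k]},\qquad \Psi e(z,s)=\frac{\nu_s^\top K(z)e(z)}{L_s(z)}.$$
The matrix with entries $\nu_s^\top K\nu_j/(L_sL_j)^{1/2}$ is an orthogonal projection. Therefore $(\Phi g)^\top K\Phi g\le\sum_sL_sg(\cdot,s)^2$, and $\Phi$ maps $L^2(P^0)$ into $\mathbb H$. Direct substitution gives
$$E_{P^0}[(\Psi e)^2]=\langle e,e\rangle,\qquad E_{P^0}[g\,\Psi e]=\langle\Phi g,e\rangle,\qquad \Phi\Psi e=e. \tag{4}$$

Let $\mathcal V=\{e\in\mathbb H:e\simeq Jb\text{ for some }b\}$. The operator $\mathcal C$ is the projection in $\mathbb H$ onto the orthogonal complement of the functions of $u$. Thus $\mathcal V$ is closed, and $e^*=\mathcal C(\bar d-Jb^*)$ is the projection of $\bar d$ on $\mathcal V^\perp$. We show that $\mathcal T^\perp=\Psi(\mathcal V^\perp)$.

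*Step 2: every score $g$ has $\Phi g\in\mathcal V$.* Let $\ell_t=\log(dP_t/dP^0)$. Differentiability in quadratic mean implies $\ell_t(\cdot,s)/t\to g(\cdot,s)$ in $Q$-probability for each $s$. Also $(\ell_t(\cdot,s)-\ell_t(\cdot,0))_s\simeq\theta_{P_t}-\theta$. By (1),
$$(I-\Pi_t)\big(\ell_t(\cdot,s)-\ell_t(\cdot,0)\big)_s\simeq(I-\Pi_t)\{\omega(\cdot\,;\beta_t)-\omega(\cdot\,;\beta^0)\}+(\Pi_t-\Pi^0)\Gamma\xi .$$
Multiply by $N^\top/t$ and let $t\to0$. A limit in probability of functions of $u$ is a function of $u$, so
$$\Phi g\simeq N^\top\dot\omega\,\dot\beta+N^\top\dot\Pi\,\Gamma\xi .$$
Hence $\Phi g\in\mathcal V$. Since $\Phi1=0$, (4) gives $\Psi(\mathcal V^\perp)\subset\mathcal T^\perp$.

*Step 3: the reverse inclusion.* Take bounded functions $\alpha(u,s)$, $h_0(z)$ and $h(z)\in\mathbb R^m$, and vectors $b$ and $\dot\gamma_s$. Set $\dot\gamma_0=0$ and $\omega_0=0$, and define
$$\frac{dP_t}{dP^0}\propto\exp\big\{t\alpha+th_0+\omega_s(z;\beta^0+tb)-\omega_s(z;\beta^0)+(\gamma_s+t\dot\gamma_s)^\top(\xi+th)-\gamma_s^\top\xi\big\}. \tag{5}$$
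This path lies in $\mathcal P_m$, and it tilts the target law by a bounded function. By Condition S1 and dominated convergence it is regular. Up to a constant, its score is
$$\alpha+h_0+\gamma_s^\top h+\dot\omega_sb+\dot\gamma_s^\top\xi .$$

Let $v'\in L^2_0(P^0)$ be orthogonal to all these scores. Varying $h_0$ and $h$ gives $\sum_sL_sv'(\cdot,s)(1,\gamma_s^\top)=0$. Therefore $L_sv'(\cdot,s)=\nu_s^\top F$ for all $s\in\mathcal S$ and some function $F(z)$. Equivalently, $v'=\Psi e$ with $e=K^{-1}F=\Phi v'$. Varying $\alpha$ gives $E_Q[F\mid U]=0$, and varying $b$ and $\dot\gamma_s$ gives $E_Q[J^\top F]=0$. Hence $e\in\mathcal V^\perp$. This proves the reverse inclusion, and also shows that the scores of (5) form a dense linear subspace of $\mathcal T$.

*Step 4: projection.* Since $\Phi D^{\mathcal A}\simeq\bar d$, for every $e\in\mathcal V^\perp$ we have
$$E_{P^0}[(D^{\mathcal A}-\Psi e^*)\Psi e]=\langle\bar d-e^*,e\rangle=0.$$
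So the projection of $D^{\mathcal A}$ on $\mathcal T^\perp$ is $\Psi e^*=v$, and $V_m=V_{\mathcal A}-\langle e^*,e^*\rangle$. ∎

**Proof of Theorem 2.** The gain vanishes exactly when $\bar d\in\mathcal V$, which is the first claim. For (i), take $N=I$. Then $\nu_0=-(1,\dots,1)^\top$ and $J$ is block diagonal.

For (ii), the functions $Jb$ are all the linear maps of $(T,\xi)$ into $\mathbb R^{k-m}$. So there is a gain exactly when $\nu_0\ne0$ and $d^\perp\ne0$. Now $\nu_0\neq0$ means that $(1,\dots,1)^\top$ lies outside the column space of $\Gamma$, which is equivalent to the existence of $c$.

For the inequality we may assume $\zeta<\infty$. Put $F=-N^\top c\,d^\perp$ and $v'=\nu_s^\top F/L_s$. This function equals $d^\perp/\rho_0$ at the target and $-c_sd^\perp/L_s$ at source $s$. Therefore
$$E_{P^0}[v'^2]\le(1+\zeta)\|d^\perp\|^2/\rho_0,\qquad E_{P^0}[D^{\mathcal A}v']=\|d^\perp\|^2/\rho_0 .$$
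Since $E_Q[F\mid U]=0$ and $E_Q[J^\top F]=0$, we have $v'\in\mathcal T^\perp$. The Cauchy–Schwarz inequality gives the bound. ∎

### B Regularity conditions and proof of Theorem 3

**Condition S1.** The function $\pi$ is bounded away from zero, $E_Q[Y^2\mid U]$ is bounded, and each $L_s$ is bounded above. The point $\beta^0$ is interior to $\mathcal B$, and $\omega(z;\cdot)$ is differentiable there. Some function $M$, with $E_{P^0}[e^{cM(Z)}]<\infty$ for some $c>0$, satisfies $|\xi|\le M$ and $|\omega(\cdot\,;\beta)-\omega(\cdot\,;\beta^0)|\le M|\beta-\beta^0|$ near $\beta^0$.

The bound on $L_s$ follows from the overlap condition of Li and Duan.

**Condition S2.** The functions $Y$, $\theta$, $\log\lambda_s$ and $\log\pi$ are bounded, and one of the following holds.

- (a) The working model is a common-basis model, $T$ is bounded, and $b^\top T\simeq0$ only for $b=0$.
- (b) The set $\mathcal B$ is compact and convex, and $\omega$ and its first two derivatives in $\beta$ are uniformly bounded. Exactly one $\beta^0$ satisfies (1) at $P^0$ with rank $m$, and it is interior. If $N^\top\dot\omega\,b\simeq\Lambda\xi$ for a constant matrix $\Lambda$, then $b=0$.

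Condition S2 implies S1. For $m=0$, the last two sentences of (b) are the usual identifiability and nonsingularity requirements.

**Condition S3.** With probability tending to one, $\log(\tilde p_s/p_s)$, $\log\hat\lambda_s$ and $\log\hat\pi$ are bounded in absolute value by a constant. Moreover,
$$\|\log(\tilde p_s/p_s)\|=O_p(\varepsilon_n),\qquad \|\hat\lambda_s-\lambda_s\|+\|\hat\pi-\pi\|=O_p(\kappa_n),$$
where $\varepsilon_n\ge n^{-1/2}$, $\kappa_n\to0$ and $\varepsilon_n(\varepsilon_n+\kappa_n)=o(n^{-1/2})$.

**Condition S4.** The law of $X$ is nonatomic, and $\gamma_0,\dots,\gamma_k$ are distinct. For almost every $u$, the $k+1$ conditional laws of $Y$ are nonatomic and linearly independent.

Below, $C$ denotes a generic constant and $|g|_Q=\|g-E_Q[g\mid U]\|$.

Because $m$ is minimal, the components of $\xi$ are linearly independent modulo functions of $u$. Under S2(a) the same is true of $(T,\xi)$. Indeed, if $e^\top\xi\simeq b^\top T$ with $|e|=1$, then $\Gamma\xi\simeq\Gamma eb^\top T+\Gamma(I-ee^\top)\xi$, which would give $P^0\in\mathcal P_{m-1}$.

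**Lemma S1.** *Assume S2. For every $\beta\in\mathcal B$ and every orthogonal projection $\Pi$ of rank at most $m$, there is $\beta'\in\mathcal B$ with $(I-\Pi)\omega(\cdot\,;\beta')=(I-\Pi)\omega(\cdot\,;\beta)$ and*
$$|\beta'-\beta^0|+\|\Pi-\Pi^0\|\le C\,\big|(I-\Pi)\{\theta-\omega(\cdot\,;\beta)\}\big|_Q .$$
*Under S3, with probability tending to one, the same holds for all $(\beta,\Pi)$ with $|\cdot|_n$ in place of $|\cdot|_Q$.*

*Proof.* Write $G=(I-\Pi)\{\theta-\omega(\cdot\,;\beta)\}$ and $\eta=\|\Pi-\Pi^0\|$. Then $\|(I-\Pi)\Gamma\|=\eta$. For equal ranks both sides are the sine of the largest principal angle, and otherwise both equal one.

Under (a), take $\beta'=\beta^0+(I-\Pi)(\beta-\beta^0)$. Then $G\simeq(\beta^0-\beta')T+(I-\Pi)\Gamma\xi$. The claim follows because the Gram matrix of $(T,\xi)$ for $|\cdot|_Q$ is positive definite.

Under (b), take $\beta'=\beta$ and put $\delta=|\beta-\beta^0|+\eta$. Uniformly in $z$,
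$$N^\top G\simeq\Lambda\xi-N^\top\dot\omega\,(\beta-\beta^0)+O(\delta^2),\qquad\Lambda=N^\top(I-\Pi)\Gamma .$$
Since $\|\Gamma^\top(I-\Pi)\Gamma\|=\eta^2$, we have $\|\Lambda\|\ge\eta-\eta^2$. The columns of $J$ have a positive definite Gram matrix, so $|G|_Q\ge\delta/C$ for small $\delta$. On the compact set where $\delta$ is at least a given positive number, $|G|_Q$ is continuous and nonzero, hence bounded below.

For the last claim, conditional variances under $\tilde p_0$ and $p_0$ agree up to constant factors. We may therefore use $p_0$ in $|\cdot|_n$. The empirical Gram matrices then converge by the law of large numbers. Under (b), $|G|_n$ also converges uniformly, since $G$ is bounded and Lipschitz in a compact parameter. The arguments above now apply to $|\cdot|_n$. ∎

In particular, $\Pi^0$ is unique. Under (a), a different choice of $\beta^0$ changes $\xi$ by a linear function of $T$, which leaves $v$ unchanged.

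The next lemma is deterministic and bounds the bias of the correction.

**Lemma S2.** *Assume S2. Let $P$ have outcome densities $p'_s$, with $\theta_P\simeq\omega(\cdot\,;\beta')+\Gamma'\xi'$. Let the densities $\hat p_s$ have log ratios $\hat\theta\simeq\omega(\cdot\,;\hat\beta)+\hat\Gamma\hat\xi$, with $(\hat\Gamma,\hat N)$ orthogonal, and form $\hat\nu_s$, $\hat J$ and $\hat L_s$ as in Section 3. Let $\bar Q$ draw $U$ from $Q$ and $Y$ from $\hat p_0$. Let $\hat v=\hat\nu_s^\top\hat f/\hat L_s$, where $E_{\bar Q}[\hat f\mid U]=0$. Put*
$$\Delta_s=\log\frac{p'_s}{\hat p_s},\qquad r_s(u)=\frac{P(U\in du,\,S=s)}{\hat\rho_s\hat\lambda_s(u)\,Q(du)} .$$
*Suppose that $\hat f,\hat\xi,\xi',r_s,\Delta_s$ are bounded by a constant and that, with norms taken in $L^2(\bar Q)$,*
$$|\beta'-\hat\beta|+\|\Gamma'-\hat\Gamma\|+\|\xi'-\hat\xi\|+\sum_s\|\Delta_s\|+\big|E_{\bar Q}[\hat J^\top\hat f]\big|\le\varepsilon,\qquad\sum_s\|r_s-1\|\le\kappa .$$
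*Then $|E_P[\hat v]|\le C\varepsilon(\varepsilon+\kappa)$.*

*Proof.* A change of measure and $E_{\bar Q}[\hat f\mid U]=0$ give
$$E_P[\hat v]=\sum_sE_{\bar Q}\big[\hat\nu_s^\top\hat f\,r_s(e^{\Delta_s}-1)\big]=E_{\bar Q}\Big[\hat f^\top\sum_s\hat\nu_s\Delta_s\Big]+O(\varepsilon^2+\varepsilon\kappa).$$
Because $\hat N^\top\hat\Gamma=0$,
$$\sum_s\hat\nu_s\Delta_s=\hat N^\top(\theta_P-\hat\theta)\simeq\hat N^\top\{\omega(\cdot\,;\beta')-\omega(\cdot\,;\hat\beta)\}+\hat N^\top\Gamma'\hat\xi+\hat N^\top\Gamma'(\xi'-\hat\xi),$$
and $\|\hat N^\top\Gamma'\|\le\varepsilon$. By Taylor expansion at $\hat\beta$, the right side is $\hat Jb$ with $|b|\le C\varepsilon$, plus a function of norm $O(\varepsilon^2)$. Functions of $u$ are orthogonal to $\hat f$, and $|E_{\bar Q}[\hat f^\top\hat J]b|\le C\varepsilon^2$. ∎

**Proof of Theorem 3.** It suffices to treat one assignment of the folds. All bounds below hold with probability tending to one.

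*Rank.* Markov's inequality, conditional on the training fold, gives $|\tilde\theta-\theta|_n=O_p(\varepsilon_n)$. Hence $R_m\le|\tilde\theta-\theta|_n=o_p(n^{-1/4})$. A projection of rank $j<m$ has $\|\Pi-\Pi^0\|=1$, so Lemma S1 gives $R_j\ge1/C-o_p(1)$. Thus $\hat m=m$. If $m=k$, then $\hat v=v=0$ and only the last step below is needed.

*Fitted model.* By minimality, $|(I-\hat\Pi)\{\theta-\omega(\cdot\,;\hat\beta)\}|_n\le2|\tilde\theta-\theta|_n$. Replace $\hat\beta$ by the value $\beta'$ of Lemma S1. This changes neither $\hat\vartheta=\hat\Pi\tilde\theta+(I-\hat\Pi)\omega(\cdot\,;\hat\beta)$ nor the span of the columns of $\hat J$. Formula (3) is also invariant to the choice of orthonormal bases. We may therefore assume that
$$|\hat\beta-\beta^0|+\|\hat\Gamma-\Gamma\|+\|\hat N-N\|=O_p(\varepsilon_n).$$
The functions $\hat\xi-\xi$ and $\hat\vartheta-\omega(\cdot\,;\beta^0)-\Gamma\xi$ are then bounded, with norm $O_p(\varepsilon_n)$. After normalization, the same holds for $\log(p_s/\hat p_s)$. The $\hat L_s$ and the eigenvalues of $\hat K$ are bounded above and away from zero.

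*Coefficients.* Under S2(a), replace the block $N^\top\dot\omega$ of $J$, and its estimate, by $(T_1I,T_2I,\dots)$, which has the same span. In both cases of S2, the matrix inverted in (3) is then nonsingular.

Each of the two arrays defining $\hat b^*$ is a mean, over the target's reference fold, of a bounded function $F(u;\hat\beta,\hat\Gamma,\hat N)$. The map $F$ is determined by the training fold and is uniformly Lipschitz in its last three arguments. Replacing those arguments by $(\beta^0,\Gamma,N)$ costs $O_p(\varepsilon_n)$, and Chebyshev's inequality then applies conditionally on the training fold. So each array differs from its version under $\bar Q$ by $O_p(\varepsilon_n+n^{-1/2})=O_p(\varepsilon_n)$.

All the functions entering these arrays are bounded and converge in $L^2(Q)$. Hence $\hat b^*\to_pb^*$, $\hat f$ is bounded, and $\hat v\to v$ in $L^2(P^0)$ in probability. By construction, $E_{\bar Q}[\hat f\mid U]=0$ and $E_{\hat Q_n}[\hat J^\top\hat f]=0$. The comparison of the arrays therefore gives $E_{\bar Q}[\hat J^\top\hat f]=O_p(\varepsilon_n)$.

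Apply Lemma S2 with $P=P^0$. Since $\|r_s-1\|=O_p(\kappa_n+n^{-1/2})$, we obtain $E_{P^0}[\hat v]=o_p(n^{-1/2})$.

*Evaluation.* The evaluation fold is independent of $\hat v$. Chebyshev's inequality gives $\mathbb P_n\hat v=\mathbb P_nv+o_p(n^{-1/2})$. The usual doubly robust bound is
$$|E_Q[\hat d+\hat\tau]-\phi(P^0)|\le C\|\hat\pi-\pi\|\,\|\hat\mu-\mu\|=O_p(\kappa_n\varepsilon_n).$$
By the same argument, $\mathbb P_{n,0}(\hat d+\hat\tau)-\phi(P^0)=\mathbb P_nD^{\mathcal A}+o_p(n^{-1/2})$. Subtracting and averaging over the assignments proves the expansion. The estimated gradient is bounded and $L^2$-consistent, so $\hat V\to_pV_m$. ∎

**Proof of the switching claim in Remark 1.** Assume S3, and assume S2(a) for the common-basis model. Let the site-specific model satisfy the first sentence of S2(b), and all of S2(b) when it is correct. If it is correct, then $R_0=o_p(n^{-1/4})$. If not, then $\min_\beta|\theta-\omega(\cdot\,;\beta)|_Q>0$ by compactness, and the uniform convergence used in Lemma S1 keeps $R_0$ bounded away from zero. In either case, with probability tending to one, the estimator coincides with one to which Theorem 3 applies. ∎

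### C Proof of Theorem 4

**Upper bounds.** Use $\phi(P^0)+n^{-1}\sum_iD(Z_i,S_i)$, with $D=D^{\mathcal A}$ or $D=D^{\rm eff}$ computed at $P^0$. Both functions are bounded, so their variances converge to $V_{\mathcal A}$ and $V_m$ uniformly over $\mathcal N_n$.

On $\mathcal N_n$ we have $P(S=0)/\rho_0=1+O(\kappa_n)$ and $\phi(P)-\phi(P^0)=O(\varepsilon_n)$. The doubly robust bound then gives
$$E_P[D^{\mathcal A}]=\phi(P)-\phi(P^0)+O(\varepsilon_n\kappa_n).$$
Thus $\limsup\mathcal R_n\le V_{\mathcal A}$ in both regimes.

Next let $P\in\mathcal N_n$ satisfy (1) with $(\beta,\Pi)$. Then $|(I-\Pi)\{\theta-\omega(\cdot\,;\beta)\}|_Q\le|\theta-\theta_P|_Q\le C\varepsilon_n$. By Lemma S1, $P$ has parameters $\beta'$, $\Gamma'$ and $\xi'=\Gamma'^\top\{\theta_P-\omega(\cdot\,;\beta')\}$ within $C\varepsilon_n$ of $\beta^0$, $\Gamma$ and $\xi$. Lemma S2, with all hatted quantities taken at $P^0$, gives $E_P[v]=O(\varepsilon_n^2)$. Hence $\limsup\mathcal R_n\le V_m$ in regime (i).

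**An information inequality.** The van Trees inequality (Gill and Levit, 1995) concerns a smooth family with information $\mathcal I(t)$ and a smooth prior density that vanishes at the ends of its interval. It bounds the Bayes squared-error risk for $\psi(t)$ below by $\{E\psi'(t)\}^2/\{E\mathcal I(t)+\mathcal I_{\rm prior}\}$. The squared-cosine prior on $[-H,H]$ has $\mathcal I_{\rm prior}<10/H^2$.

Suppose that the laws $\bar P_{n,t}$, $|t|\le H$, have densities $1+o(1)$ relative to $P^0$, with $t$-derivative $n^{-1/2}\{g+o(1)\}$. Here $g$ is bounded and the errors are uniform in $(z,s,t)$. Then the information in $n$ observations tends to $E_{P^0}[g^2]$, and $n^{1/2}\partial_t\phi(\bar P_{n,t})\to E_{P^0}[D^{\mathcal A}g]$, both uniformly in $t$. Therefore
$$\liminf_n\ \inf_{\tilde\phi}\sup_{|t|\le H}nE_{\bar P_{n,t}}\{\tilde\phi-\phi(\bar P_{n,t})\}^2\ge\frac{(E_{P^0}[D^{\mathcal A}g])^2}{E_{P^0}[g^2]+10/H^2}. \tag{6}$$

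**Lower bound in (i).** Take $\bar P_{n,t}=P_{t/\sqrt n}$ from (5). These laws lie in $\mathcal N_n$ for large $n$. Let $H\to\infty$ in (6) and take the supremum over the scores of (5), which are dense in $\mathcal T$. This gives $\liminf\mathcal R_n\ge V_m$.

**Lower bound in (ii).** We show that mixtures of laws in $\mathcal N_n$ can imitate a dense set of directions in the unrestricted model. Write $h^\circ=h-E_{P^0}[h\mid U,S]$. Let $\mathcal H$ be the set of functions $h_0(z)+\gamma_s^\top h(z)$ with $h_0$ and $h$ bounded. Tilting the outcome densities by an element of $\mathcal H$ preserves $\mathcal P_m$.

**Lemma S3.** *Under S4, the functions*
$$g=\alpha(u,s)+\sum_{i=1}^l(h_i^\circ h_i'^\circ)^\circ, \tag{7}$$
*with $l$ finite, $h_i,h_i'\in\mathcal H$, and $\alpha$ bounded with mean zero, are dense in $L^2_0(P^0)$.*

*Proof.* These functions form a linear space. Let $v'\in L_0^2(P^0)$ be orthogonal to it. Then $E_{P^0}[v'\mid U,S]=0$, and $E_{P^0}[v'h^\circ h'^\circ]=0$ for all $h,h'\in\mathcal H$.

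For fixed $u$, let $P_s$ be the law of $Y$ at site $s$, and put $G_s(dy)=P^0(S=s\mid u)\,v'(u,y,s)P_s(dy)$. Each $G_s$ has total mass zero. Take $h=\chi(u)1_B(y)$ and $h'=c_s1_{B'}(y)$, where either $c_s\equiv1$ or $c_s$ is a fixed coordinate of $\gamma_s$. Varying the bounded function $\chi$ shows that, for almost every $u$ and all left half-lines $B,B'$ with rational endpoints,
$$\sum_sc_s\{G_s(B)P_s(B')+P_s(B)G_s(B')\}=\sum_sc_sG_s(B\cap B').$$
The two sides thus define the same signed measure on $\mathbb R^2$. The right side is carried by the diagonal. The left side vanishes on all measurable subsets of the diagonal, because the $P_s$ are nonatomic. Hence
$$\sum_sc_s(G_s\otimes P_s+P_s\otimes G_s)=0. \tag{8}$$

By linear independence there are bounded functions $\psi_j$ with $\int\psi_j\,dP_s=1(s=j)$. Integrating $\psi_j$ in the second coordinate of (8), with $c_s\equiv1$, shows that $G_j$ lies in the span of the $P_s$. Write $G_s=\sum_jG_{sj}P_j$. Then (8) says that $c_sG_{sj}+c_jG_{js}=0$ for all $s,j$.

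The choice $c_s\equiv1$ makes $(G_{sj})$ antisymmetric. The other choices then give $(\gamma_s-\gamma_j)G_{sj}=0$. The $\gamma_s$ are distinct, so every $G_{sj}$ vanishes and $v'=0$. ∎

Fix $g$ of the form (7) and $H>0$, and put $\eta=H^{1/2}n^{-1/4}$. We use random signs on small cells, a standard device for lower bounds (see Robins et al., 2009).

For $|t|\le H$, let $\sigma$ consist of independent pairs $(\sigma_i,\sigma_i')\in\{\pm1\}^2$ with probabilities $(1+\sigma_i\sigma_i't/H)/4$. Put $h^\sigma=\sum_i(\sigma_ih_i+\sigma_i'h_i')$. Partition the covariate space into $q$ cells of equal $P^0$-probability, and draw an independent $\sigma$ for each cell.

Define a random law $P^*$ as follows. The pair $(U,S)$ has density $1+t\alpha/\sqrt n$ relative to its law under $P^0$. On each cell, the outcome density is $p_s$ multiplied by
$$\frac{e^{\eta h^\sigma}}{E_{P^0}[e^{\eta h^\sigma}\mid u,s]}=1+\eta(h^\sigma)^\circ+\frac{\eta^2}2\big[\{(h^\sigma)^\circ\}^2\big]^\circ+O(\eta^3). \tag{9}$$
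For large $n$ and every $q$, each realization of $P^*$ belongs to $\mathcal N_n$, because $\eta=o(\varepsilon_n)$ and $n^{-1/2}=o(\kappa_n)$.

Let $\bar P_{n,t}$ be the mean of $P^*$, which does not depend on $q$. The average of (9) over $\sigma$ is
$$1+\frac{H}{2\sqrt n}\sum_i\{(h_i^\circ)^2+(h_i'^\circ)^2\}^\circ+\frac t{\sqrt n}\sum_i(h_i^\circ h_i'^\circ)^\circ+O(n^{-3/4}).$$
The remainder depends on $t$ only through the sign probabilities, which are polynomials in $t$. Its $t$-derivative is therefore also $O(n^{-3/4})$. Thus $\bar P_{n,t}$ satisfies the assumptions of (6) with the chosen $g$.

Now fix $n$ and $t$, and let $q\to\infty$. With probability tending to one, no two observations fall in the same cell. Given such values of $(U_i,S_i)$, the outcomes under the mixture are independent, with the conditional laws of $\bar P_{n,t}$. Hence the mixture of $(P^*)^{\otimes n}$ converges to $\bar P_{n,t}^{\otimes n}$ in total variation. Also, $\phi(P^*)$ is a sum of $q$ independent terms of size $O(1/q)$. Its mean is $\phi(\bar P_{n,t})$, so it converges to that value in probability.

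Since $Y$ is bounded, we may restrict attention to bounded estimators. For any such estimator, averaging its risk over $P^*$ and letting $q\to\infty$ gives
$$\sup_{P\in\mathcal N_n}E_P\{\tilde\phi-\phi(P)\}^2\ge E_{\bar P_{n,t}}\{\tilde\phi-\phi(\bar P_{n,t})\}^2,\qquad|t|\le H .$$
Apply (6), let $H\to\infty$, and let $g\to D^{\mathcal A}$ using Lemma S3. This gives $\liminf\mathcal R_n\ge V_{\mathcal A}$. ∎
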